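# Survivability of delayed supply chains under demand shocks and worst-case outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crisis that drives demand above production capacity may also shut facilities down at unpredictable times. We study a serial chain with transportation delays and unlimited storage. Each of its $n$ facilities releases at most $\beta$ times its stock per unit time, and may lose up to $T_{\rm r}$ units of working time. For a constant shock that is long compared with the lead time, we find the least total inventory that guarantees survival, over all placements and policies, up to $O(n/\log n)$. Each stage contributes the larger of $1/\beta$ and $T_{\rm r}$, rather than their sum. Hence, the inventory cost of outages is linear in $n$ exactly when $\beta T_{\rm r}>1$. For every fixed $0<\beta T_{\rm r}\le1$, its exact order as $n\to\infty$ is $n/\log n$, although a square-root law holds while $\beta T_{\rm r}\log n$ is small. The leading-order formula extends to assembly trees of uniform depth with subexponentially many sources, when the reserve consists of finished goods.

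## I. Introduction

Large crises often affect demand and supply together. A simulation study of the COVID-19 outbreak found that the timing of closures and reopenings at different echelons can matter more than the duration of an upstream disruption [1]. The propagation of such events along a chain is known as the ripple effect [2].

Several methods quantify the protection that inventory provides. The time-to-survive analysis of [3] compares, for a given failure, how long demand can be met with how long recovery takes. Reserves against random disruptions in serial chains were optimized in [4], and exhaustion times after a given capacity shock were computed in [5]. In control theory, robust policies were designed for bounded demand with delays [6]. Recently, Giordano et al. [7] considered demand above capacity in a delayed chain with stock-dependent release, and characterized the inventories that guarantee a prescribed exit time. Their conditions assume that every facility keeps working.

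We ask how much inventory is needed when every facility may also stop for a time $T_{\rm r}$, with the worst possible timing. Two simple answers suggest themselves. If one facility fails, or all fail together, deliveries fall behind by at most $T_{\rm r}$. If goods spend a fixed time at each facility, successive outages can add up to $nT_{\rm r}$. With stock-dependent release, neither answer is correct in general.

This paper makes three contributions.

1. For sufficiently long constant shocks, we show that the worst-case lag is $n(T_{\rm r}-1/\beta)_++O(n/\log n)$, and that it determines the least safe inventory (Theorem 1). There is thus a sharp threshold where the recovery time equals the mean dwell time $1/\beta$.
2. At and below the threshold, we prove that the order $n/\log n$ is attained for every fixed $T_{\rm r}>0$. Arbitrarily short outages, one per facility, can therefore be coordinated to cause an almost linear lag.
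3. We give explicit bounds for short outages, which turn the targets of [7] into outage-proof ones, and we extend the analysis to assembly trees (Theorem 2).

The proofs reduce the problem to steering a random walk that the controller cannot observe, with one short obstacle per step. Related problems concern the placement of fixed drifts [8] and the control of the variance of an observed walk [9]. As in [9], a small gain is iterated across scales, although our mechanism is different. Our error-squaring recursion borrows the idea of concatenation from fault-tolerant computation [10].

## II. Modeling

We adopt the chain of [7], with $n$ releasing facilities and a distributor $N=n+1$. During a shock of magnitude $\bar d$ and duration $T_{\rm s}$ starting at time $0$,

$$
\begin{aligned}
\dot x_1(t)&=u(t)-f_1(t),\\
\dot x_i(t)&=f_{i-1}(t-\tau)-f_i(t),\qquad i=2,\dots,n,\\
\dot x_N(t)&=f_n(t-\tau)-\bar d .
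\end{aligned}\tag{1}
$$

Here $x_i$ is an inventory, $f_i$ is a controlled flow, $\tau$ is the transportation delay, and $0\le u(t)\le u_{\max}<\bar d$. An initial state consists of nonnegative inventories and bounded nonnegative flow histories on $[-\tau,0)$. We write $M$ for its total commodity, including goods in transit.

The exit time $T_{\rm exit}$ is the first time at which $x_N=0$. For convenience, we continue (1) beyond that time.

Outages enter through the release constraint

$$
0\le f_i(t)\le\beta a_i(t)x_i(t),\qquad \int_0^\infty(1-a_i(t))\,dt\le T_{\rm r},\tag{2}
$$

where the availabilities $a_i(t)\in[0,1]$ are measurable. The model of [7] is the case $a_i\equiv1$. Our guarantees cover every *outage pattern* allowed by (2). Our lower bounds use only one complete shutdown per facility.

An initial state is *safe* if, for every pattern, some admissible control achieves $T_{\rm exit}>T_{\rm s}$. This control may know the pattern in advance. Our goal is to determine the infimum $M^\star$ of $M$ over all safe states.

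Throughout, $r:=\beta T_{\rm r}>0$, and $\log$ is the natural logarithm. The positive constants $c,C,n_0$ depend only on $r$ and may change between statements.

## III. Exit time characterization

Section III-A expresses $M^\star$ through the delay of a random walk. Sections III-B and III-C bound this delay from above and below, and Section III-D states the resulting formula.

### A. Dynamics of the chain under outages

A *profile* is a measurable function $\alpha:\mathbb R\to[0,1]$ whose *downtime* $\int(1-\alpha)$ is at most $r$. A *schedule* is a finite sequence of profiles $\alpha_1,\alpha_2,\dots$. It is a *shutdown schedule* if each profile vanishes on an interval of length $r$ and equals $1$ elsewhere.

Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean $1$. Starting from $Y_0=0$, unless stated otherwise, define

$$
Y_k=\inf\Big\{y\ge Y_{k-1}:\int_{Y_{k-1}}^y\alpha_k\ge\xi_k\Big\}.
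$$

Note that $Y_k$ is nondecreasing in $Y_{k-1}$. The centered position is

$$
Z_k:=Y_k-k=Y_0+W_k+D_k,
$$

where

$$
W_k=\sum_{j\le k}(\xi_j-1),\qquad D_k=\sum_{j\le k}\int_{Y_{j-1}}^{Y_j}(1-\alpha_j).
$$

The *delay* $D_k$ has increments in $[0,r]$. Let $\Delta_n$ be the supremum of $\mathbb ED_n$ over all schedules with $n$ stages. It is nondecreasing in $n$.

On $[0,\infty)$, the distribution functions $F_k$ of $Y_k$ satisfy $F_0\equiv1$ and

$$
F_k'=\alpha_k(F_{k-1}-F_k),\qquad F_k(0)=0.\tag{3}
$$

**Proposition 1.** *The following statements hold.*

*(a) For every initial state and pattern, the maximum-flow policy $u=u_{\max}$, $f_i=\beta a_ix_i$ maximizes $x_N(t)$ at every $t$.*

*(b) With the supremum taken over schedules,*

$$
M^\star=(\bar d-u_{\max})T_{\rm s}+u_{\max}\sup\mathbb E\min\{T_{\rm s},\,n\tau+Y_n/\beta\}.\tag{4}
$$

*(c) Let $\bar f$ bound $u_{\max}$, the flow histories, and $\beta x_i(0)$ for $i\le n$. Under the maximum-flow policy, outages reduce $x_N(t)$ by at most $\bar f\Delta_n/\beta$.*

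*Proof.* For $t\ge-\tau$, let $A_i(t)$ be $\int_0^tf_i$ plus the commodity initially downstream of node $i$. Let $A_0(t)=M+\int_0^tu$. Put $\tau_1=0$ and $\tau_i=\tau$ for $i>1$. Then

$$
x_N(t)=A_n(t-\tau)-\bar dt,\qquad \dot A_i(t)\le\beta a_i(t)\big(A_{i-1}(t-\tau_i)-A_i(t)\big),\tag{5}
$$

with equality under maximum flows. Variation of constants and induction on $i$ show that this policy maximizes every $A_i$. This proves (a).

The same induction shows that the maximal $A_i$ are nondecreasing in their initial data. These data are at most $M$, with equality when all the commodity is at the distributor. It therefore suffices to consider that state in (b).

Extend $a_i=1$ and $A_i=M$ to negative times. Solving (5) gives

$$
A_i(t)=\mathbb E\,A_{i-1}(t'-\tau_i),\qquad\text{where }\ \beta\int_{t'}^ta_i=\xi\tag{6}
$$

and $\xi$ is exponential with mean $1$. Iterating from node $n$ to node $1$ produces the walk with profiles $\alpha_k(y)=a_{N-k}(t-k\tau-y/\beta)$. Since $A_0(s)=M+u_{\max}s_+$, we obtain

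$$
x_N(t)=M-(\bar d-u_{\max})t-u_{\max}\mathbb E\min\{t,\,n\tau+Y_n/\beta\}.
$$

Every schedule arises from a pattern in this way, except for downtime placed at negative times. Such downtime does not affect the minimum. After maximizing over schedules, the subtracted quantity is increasing in $t$, which gives (4).

For (c), use the superscript $0$ for the trajectory without outages. The equations $\dot f^0_1=\beta(u_{\max}-f_1^0)$ and $\dot f^0_i=\beta(f^0_{i-1}(t-\tau)-f^0_i)$ imply $f_i^0\le\bar f$. The differences $E_i=A_i^0-A_i$ have zero initial data, $E_0\equiv0$, and

$$
\dot E_i=\beta a_i\big(E_{i-1}(t-\tau_i)-E_i\big)+(1-a_i)f_i^0 .
$$

Hence $E_i(t)\le\mathbb E\big[E_{i-1}(t'-\tau_i)+\bar f\int_{t'}^t(1-a_i)\big]$, with $t'$ as in (6). Iterating yields $E_n(t-\tau)\le\bar f\,\mathbb ED_n/\beta$. ∎

The walk follows the chain backward in time, from the distributor to the source. By (a), advance knowledge of the outages gives the controller no advantage. If outages are confined to one node, or to one common interval of length $T_{\rm r}$, then $D_n\le r$. If every $\xi_k$ were equal to $1$, each outage could be timed to count in full, giving $D_n=nr$.

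### B. Upper bound on the delay

We first show that any schedule lets a small part of the distribution escape.

**Lemma 1.** *For $L>0$, define*

$$
p=\frac{L}{e^L-1},\qquad \lambda=\frac1r\Big((r-1)_++\frac{\pi^2}{6L}\Big).
$$

*If a schedule has $m$ stages and total downtime at most $B$, then for every $z>0$,*

$$
z\,\mathbb P(Z_m\le z)\ge p(z-\lambda B)-\sqrt m.\tag{7}
$$

*Proof.* Put $\varepsilon=1/(e^L-1)$. Fix a stage $k$, with downtime $b_k$, and define on $[0,\infty)$

$$
h=\log\frac{F_{k-1}+\varepsilon}{F_k+\varepsilon}.
$$

This function is Lipschitz, takes values in $[0,L]$, and tends to zero. By (3), the derivative of $\log(F_k+\varepsilon)$ is $\alpha_k(e^h-1)$. Consequently,

$$
\int_0^\infty\alpha_k(e^h-1)=L,\qquad h'\ge-\alpha_k(e^h-1).
$$

Let

$$
\Gamma(x)=\int_0^x\Big(1-\frac{s}{e^s-1}\Big)ds,
$$

so that $\Gamma'\ge0$ and $\Gamma(x)\ge(x-\pi^2/6)_+$. Then $(\Gamma\circ h)'\ge-\alpha_k(e^h-1-h)$. Integrating from a point where $h$ attains its maximum $h^*$ gives $\int\alpha_k(e^h-1-h)\ge\Gamma(h^*)$. As $b_k\le r$,

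$$
\int_0^\infty h\le L-\Gamma(h^*)+b_kh^*\le L+\frac{b_k}{r}\big(rh^*-\Gamma(h^*)\big)\le L(1+\lambda b_k).
$$

Summing over the stages yields

$$
\int_0^\infty\log\frac{1+\varepsilon}{F_m+\varepsilon}\le L(m+\lambda B).
$$

The integrand is nonnegative and equals $L-\log(1+F_m/\varepsilon)\ge L(1-F_m/p)$. Restricting the integral to $[0,m+z]$, we find

$$
\mathbb E(z-Z_m)_+=\int_0^{m+z}F_m\ge p(z-\lambda B).
$$

Finally, $(z-Z_m)_+\le z\mathbf 1_{\{Z_m\le z\}}+|W_m|$ and $\mathbb E|W_m|\le\sqrt m$. ∎

The escaping part is small and could be caught again later. The next proof rules this out by giving the walk many separate chances to escape.

**Proposition 2.** *For $n\ge n_0$, we have $\Delta_n\le(r-1)_+n+16n/\log n$.*

*Proof.* Set

$$
H=n^{2/3},\qquad w=n^{5/6},\qquad z=w-8H,\qquad L=\tfrac16\log n,
$$

with $n$ so large that $z>0$ and $H\ge r+1$. By Kolmogorov's inequality, the event $\mathcal G=\{\max_{k\le n}|W_k|\le H\}$ fails with probability at most $n^{-1/3}$.

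Fix a schedule. For each integer $j\ge0$, define its $j$th *truncation* by keeping $\alpha_k(y)$ when $y-k\in[jw,(j+1)w)$ and replacing it by $1$ elsewhere. The total downtimes $B_j$ of these truncations satisfy $\sum_jB_j\le rn$.

Let $q_j=\mathbb P(D_n\ge jw)$, and let $\sigma$ be the first stage at which $D_\sigma\ge jw$. On $\{\sigma\le n\}$, start a second walk from $\hat Y_\sigma=\sigma+jw+3H$. It uses the same $\xi_k$ and the $j$th truncation. Write

$$
\hat Z=\hat Y_n-\hat Y_\sigma-(n-\sigma).
$$

We claim that $\mathcal G\cap\{\sigma\le n,\ \hat Z\le z\}$ implies $D_n<(j+1)w$. On this event, the second walk accumulates a delay of at most $z+2H$. Therefore,

$$
jw+H\le\hat Y_k-k\le(j+1)w-H,\qquad \sigma\le k\le n.
$$

It thus visits only points where the truncation agrees with the original schedule. Since $Y_\sigma\le\sigma+jw+r+H\le\hat Y_\sigma$, monotonicity gives $Y_n\le\hat Y_n$. Hence $D_n\le jw+3H+z+H<(j+1)w$, as claimed.

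Now apply (7) conditionally on the first $\sigma$ stages. Using $z\,\mathbb P(\mathcal G^{\rm c})\le\sqrt n$ and $q_j\le1$, we obtain

$$
z(q_j-q_{j+1})\ge pzq_j-p\lambda B_j-2\sqrt n.
$$

We have $q_j=0$ for $j\ge J:=\lfloor rn/w\rfloor+1$. Summing over $j<J$ gives

$$
\mathbb ED_n\le w\sum_{j<J}q_j\le\frac wz\Big(\lambda rn+\frac{w+2J\sqrt n}{p}\Big).
$$

Here $1/p\le6n^{1/6}/\log n$ and $w/z=1+O(n^{-1/6})$. The right-hand side is therefore at most

$$
(r-1)_+n+(\pi^2+6)\frac{n}{\log n}+O(n^{5/6}),
$$

and $\pi^2+6<16$. ∎

### C. Lower bound on the delay

An *$(m,\ell,\epsilon)$-sweep* is a shutdown schedule with $m$ stages such that $\mathbb P(Z_m<\ell)\le\epsilon$.

To run a schedule after stage $k$ with *offset* $o$ means to use its profiles, translated by $k+o$, for the next stages. By monotonicity, a sweep run in this way takes any $Z_k\ge o$ to $Z_{k+m}\ge o+\ell$, except with conditional probability at most $\epsilon$.

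We first need one sweep whose advance clearly exceeds the natural spread $\sqrt m$ of the walk.

**Lemma 2.** *For every $r>0$, there is an $(m_0,9\sqrt{m_0},10^{-4})$-sweep for some $m_0$.*

*Proof.* *Step 1: a moving barrier.* Take a shutdown schedule with $m$ stages, and let $\delta(y)$ be its expected delay when $Y_0=y$. This function is bounded, vanishes for large $y$, and decays exponentially as $y\to-\infty$. Call

$$
\kappa=\frac1m\int_{\mathbb R}\delta(y)\,dy>0
$$

the *efficiency* of the schedule.

Fix $v>0$ and a smooth probability density $\rho$ supported in $[0,1]$. Put $b=\kappa\rho$, and define $\varphi$ by $\varphi(-\infty)=0$ and

$$
\varphi'(x)=\int_x^\infty2b(s)\exp\Big(2\int_x^s(b-v)\Big)ds.
$$

The function $\varphi$ is smooth, nondecreasing and bounded, with bounded derivatives. It is constant on $[1,\infty)$ and equals $\varphi(0)e^{2vx}$ for $x\le0$. Moreover,

$$
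\tfrac12\varphi''+(b-v)\varphi'=-b,\qquad 2v\varphi(0)=\varphi'(0)\ge e^{-2v}(e^{2\kappa}-1).\tag{8}
$$

For fixed $S>0$ and large $w$, let $\theta=m/w^2$ and $I=\lfloor S/\theta\rfloor$. Run $I$ consecutive copies of the schedule, giving copy $i=0,\dots,I-1$ the offset $w(U_i+vi\theta)$. The $U_i$ have density $\rho$ and are independent of each other and of the $\xi_k$.

Under the joint law, $X_i=Z_{im}/w-vi\theta$ is a Markov chain. Its increments are $(W+D)/w-v\theta$, where $W$ has the law of $W_m$ and $D\in[0,rm]$ is the delay in one copy. As $w\to\infty$, uniformly in $x$,

$$
\mathbb E[D\mid X_i=x]=\frac1w\int\delta(y)\rho(x-y/w)\,dy=\frac mw\,b(x)+O(w^{-2}).
$$

In particular, the conditional expectation of $D^2$ is $O(1/w)$. The increment thus has conditional mean $\theta(b(x)-v+o(1))$, second moment $\theta(1+o(1))$, and third absolute moment $o(\theta)$.

By Taylor's formula and (8), $\varphi(X_i)$ has conditional drift $-\theta(b(X_i)+o(1))$. Summing over the copies gives, uniformly in $X_0=x$,

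$$
\varphi(x)-\mathbb E\varphi(X_I)=\frac{\mathbb ED_{Im}}{w}+o(1)\le S\max b+o(1).\tag{9}
$$

*Step 2: efficiencies are unbounded.* Let $\kappa^*$ be their supremum. For $1\le x\le vS-S^{2/3}$,

$$
X_I\le-S^{2/3}+(W_{Im}+D_{Im})/w+o(1).
$$

By (9), $\mathbb E(|W_{Im}|+D_{Im})/w\le\sqrt S+\varphi(1)+o(1)$. Markov's inequality then shows that $\mathbb P(X_I>-S^{2/3}/2)$ tends to zero when first $w\to\infty$ and then $S\to\infty$. Consequently, $\mathbb E\varphi(X_I)\to0$ and $\mathbb ED_{Im}/w\to\varphi(1)$, uniformly over these $x$.

Averaged over the offsets, the efficiency of the new schedule is at least

$$
\frac{w^2}{Im}\int_1^{vS-S^{2/3}}\frac{\mathbb E[D_{Im}\mid X_0=x]}{w}\,dx,
$$

which tends to $v\varphi(1)\ge v\varphi(0)$. Every realization is a shutdown schedule, so $\kappa^*\ge v\varphi(0)$. Using (8) and letting $v\to0$, we get

$$
\kappa^*\ge\tfrac12(e^{2\kappa}-1)\ge\kappa+\kappa^2 .
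$$

This holds for every attained efficiency $\kappa$, which forces $\kappa^*=\infty$.

*Step 3: the sweep.* Take $v=12$, $S=1$ and $x=1$. On $\{X_I<-1\}$, we have $\varphi(1)-\varphi(X_I)\ge(1-e^{-24})\varphi(0)$. Hence (9) gives

$$
\mathbb P(X_I<-1)\le\frac{\kappa\max\rho+o(1)}{(1-e^{-24})\varphi(0)}.
$$

By (8), the denominator grows exponentially in $\kappa$. Choose $\kappa$, and then $w$, so large that this probability is below $10^{-4}$. The same bound then holds for some fixed realization of the offsets.

On $\{X_I\ge-1\}$ and for large $w$,

$$
Z_{Im}-Z_0\ge w(12I\theta-2)\ge9w\ge9\sqrt{Im}.
$$

Translating the starting point to $0$ gives the required sweep. ∎

Step 2 explains why short outages cannot be neglected. A moving barrier of strength $\kappa$ gathers probability mass against itself. On a larger scale, it acts like a barrier of strength $(e^{2\kappa}-1)/2$, and this gain can be repeated.

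**Proposition 3.** *For $n\ge n_0$, there is an $(m,cn/\log n,1/n)$-sweep with $n/2\le m\le n$. Consequently, after decreasing $c$, we have $\Delta_n\ge cn/\log(2+n)$ for all $n\ge1$.*

*Proof.* We use two operations on an $(m,\ell,\epsilon)$-sweep.

*Series.* Running $k$ copies with offsets $0,\ell,2\ell,\dots$ gives a $(km,k\ell,k\epsilon)$-sweep.

*Repetition.* For $g>0$, running two copies with offsets $0$ and $-g$ gives a

$$
\big(2m,\ \ell-g,\ \epsilon^2+2e^{-g^2/(2m)}\big)\text{-sweep}.
$$

Indeed, $\mathbb Ee^{-\gamma(\xi-1)}=e^\gamma/(1+\gamma)\le e^{\gamma^2/2}$ for $\gamma\ge0$. Thus, in each copy, $W$ falls by more than $g$ with probability at most $e^{-g^2/(2m)}$. If this happens in neither copy, then $Z_{2m}<\ell-g$ requires that $-g\le Z_m<\ell$ and that the second copy also fails. This has probability at most $\epsilon^2$.

Starting from Lemma 2, we construct $(m_j,\ell_j,\epsilon_j)$-sweeps with

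$$
m_j=32^jm_0,\quad \ell_0=9\sqrt{m_0},\quad \ell_{j+1}=16(1-2^{-j-2})\ell_j,\quad \epsilon_j=\frac{e^{-2^j}}{512}.
$$

Note that $\epsilon_0>10^{-4}$ and $\ell_j\ge16^j\ell_0/2$. To pass from $j$ to $j+1$, put $16$ copies in series, and then apply repetition with $g=16\cdot2^{-j-2}\ell_j$. Since $g^2/(32m_j)\ge10\cdot2^j$, the failure probability is at most

$$
256\epsilon_j^2+2e^{-10\cdot2^j}\le\epsilon_{j+1}.
$$

For large $n$, choose $j$ with $2\log n\le2^j<4\log n$. Then

$$
\epsilon_j\le n^{-2},\qquad m_j\le(4\log n)^5m_0\le n/2,\qquad \frac{\ell_j}{m_j}\ge\frac1{\sqrt{m_0}\log n}.
$$

Putting $\lfloor n/m_j\rfloor$ copies in series gives the stated sweep. As $Z_m\ge-m$,

$$
\Delta_n\ge\mathbb EZ_m\ge(1-1/n)\,cn/\log n-1.
$$

The finitely many remaining values of $n$ are covered by $\Delta_n\ge\Delta_1=r$. ∎

Each level of the recursion roughly squares the failure probability and halves the advance per stage. This trade-off is the source of the factor $1/\log n$.

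### D. Least inventory for survival

**Theorem 1.** *Consider (1)–(2) with $r=\beta T_{\rm r}>0$, $n\ge n_0$, and $T_{\rm s}\ge n(\tau+T_{\rm r}+2/\beta)$. Then*

$$
M^\star=(\bar d-u_{\max})T_{\rm s}+u_{\max}\Big(n\tau+n\max\Big\{\frac1\beta,T_{\rm r}\Big\}+\frac R\beta\Big),\tag{10}
$$

*where $0\le R\le16n/\log n$. If $r\le1$, then also $R\ge cn/\log n$.*

*Every $M>M^\star$ is safe when stored at the distributor and operated with the maximum-flow policy. No placement or policy makes $M<M^\star$ safe.*

*Proof.* Since $Y_n\le n+W_n+rn$, the assumption on $T_{\rm s}$ gives

$$
n\tau+Y_n/\beta-T_{\rm s}\le(W_n-n)/\beta .
$$

Moreover, $\mathbb E(W_n-n)_+\le\mathbb EW_n^2/(4n)=1/4$. Thus (4) becomes (10), with

$$
R=\Delta_n-(r-1)_+n-\vartheta,\qquad 0\le\vartheta\le1/4.\tag{11}
$$

Proposition 2 gives the upper bound, and Proposition 3 gives the lower bound for $r\le1$.

For $r>1$, shut stage $k$ down on $[(k-1)r,kr]$. By induction, $Y_k\ge kr+\xi_k$. Hence $\Delta_n\ge(r-1)n+1$, and $R\ge0$.

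The last two assertions follow from the proof of Proposition 1 and the definition of $M^\star$. ∎

Above the threshold, a single wave of consecutive shutdowns is worst to leading order. At and below it, the dispersion caused by stock-dependent release prevents linear accumulation, but only by a logarithmic factor. In both regimes, tests with a single outage or simultaneous outages underestimate the worst-case lag by a factor of order at least $n/\log n$.

## IV. Reserve design

Theorem 1 is asymptotic, and its constant $c$ can be very small. Section IV-A gives explicit bounds for chains of moderate length. Section IV-B turns to assembly networks.

### A. Short outages

Let $\phi_m(y)=e^{-y}y^m/m!$ for $y\ge0$ be the Erlang kernels used in [7], in normalized time. Set $\phi_{-1}=0$, and define

$$
\Theta_n=\sum_{m=0}^{n-1}\phi_m(m),\qquad \chi_n=\frac32+\frac{\log n}{\pi}.
$$

By Stirling's formula, $\Theta_n\sim\sqrt{2n/\pi}$.

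**Proposition 4.** *For all $n\ge1$ and $r>0$ with $r\chi_n<1$,*

$$
\frac{(1-e^{-r})\Theta_n}{1+r\chi_n}\le\Delta_n\le\frac{r\Theta_n}{1-r\chi_n}.\tag{12}
$$

*Proof.* Put $P_k=F_{k-1}-F_k$ and $g_k=(1-\alpha_k)P_k\ge0$. Then $\int g_k=\mathbb E(D_k-D_{k-1})$. By (3),

$$
P_k'=P_{k-1}-P_k+g_k-g_{k-1},
$$

where $P_0=g_0=0$, $P_1(0)=1$, and $P_k(0)=0$ for $k>1$. Therefore,

$$
P_k=\phi_{k-1}+\sum_{j\le k}(\phi_{k-j}-\phi_{k-j-1})*g_j.\tag{13}
$$

We have $0\le\phi_0\le1$ and $-1\le\phi_1-\phi_0\le e^{-2}$. For $m\ge2$, Fourier inversion gives

$$
|\phi_m-\phi_{m-1}|=|\phi_m'|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\omega|\,d\omega}{(1+\omega^2)^{(m+1)/2}}=\frac1{\pi(m-1)}.
$$

Summed over $m<n$, the suprema of the positive parts of these kernels are at most $\chi_n$. The same holds for their negative parts.

Multiply (13) by $1-\alpha_k$, integrate, and sum over $k$. Since $\phi_m$ is largest at $m$, this yields $\mathbb ED_n\le r\Theta_n+r\chi_n\mathbb ED_n$.

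For the lower bound, shut stage $k$ down on $[k-1,k-1+r]$. Using $\phi_m(m+s)\ge\phi_m(m)e^{-s}$, the same calculation gives $\mathbb ED_n\ge(1-e^{-r})\Theta_n-r\chi_n\mathbb ED_n$. ∎

In particular, $\Delta_n\sim r\sqrt{2n/\pi}$ when $n\to\infty$ and $r\log n\to0$. Proposition 3 shows that this square-root law eventually fails for every fixed $r$.

These bounds combine directly with the design of [7]. Take any initial state that survives a given shock without outages under maximum flows, such as one satisfying [7, Theorem 1] with input $u_{\max}$. By Proposition 1(c), adding $\bar f\Delta_n/\beta$ at the distributor preserves its guarantee under every outage pattern. The shock mode of the controller is unchanged, apart from the availability factors in (2).

For example, take $N=6$ and $\beta=1$, as in [7], and $T_{\rm r}=0.1$. Then (12) gives $0.16\le\Delta_5\le0.26$. A single outage contributes at most $0.1$, whereas adding up the recovery times gives $0.5$.

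### B. Assembly networks

Consider a tree in which every facility has one customer and the root supplies the distributor. Every path from a source to the root contains $n$ facilities, and every link has delay $\tau$.

Each source receives input at rate at most $u_{\max}$. Every other facility keeps one stock per supplier and uses one unit of each per unit of output. Constraint (2) applies at every facility, with $x_i$ replaced by its smallest stock. The network starts empty, except for $M$ finished units at the distributor, and $M^\star$ is the infimum of the safe values of $M$.

**Theorem 2.** *Let $r>0$, $n,K\ge1$, $\nu=n/\log_2(2K)$, and $T_{\rm s}\ge n(\tau+T_{\rm r}+2/\beta)$. For every such tree with at most $K$ sources, (10) holds with*

$$
-\frac14\le R\le\frac{Cn}{\log(2+\nu)}.
$$

*If $r\le1$, some such tree has $R\ge cn/\log(2+\nu)-1/4$.*

*Proof.* For each facility $i$, put $A_i=M+\int_0^tf_i$. At non-source facilities, (5) and (6) hold with $A_{i-1}$ replaced by the minimum of $A_j$ over the suppliers $j$ of $i$. This minimum lets the walk choose a supplier after each stage, knowing its current position.

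The proofs of (4) and (11) then apply, with $\Delta_n$ replaced by the supremum $\Delta$ of $\mathbb ED_n$ over profiles and choice rules. Following a fixed path gives $\Delta\ge\Delta_n\ge(r-1)_+n$, so $R\ge-1/4$.

*Upper bound.* If $\nu$ is bounded, the inequality $\Delta\le rn$ suffices. Otherwise, use the same $\xi_k$ on all paths. The delay under any rule is at most the largest of the delays $D^P$ along the fixed paths $P$.

Cut each path into $J=\lceil n/s\rceil$ blocks of at most $s=\lfloor\sqrt\nu\rfloor$ stages. The delay in a block lies in $[0,rs]$ and has conditional mean at most $\Delta_s$. Hoeffding's lemma [11] states that $\mathbb Ee^{\gamma(X-\mathbb EX)}\le e^{\gamma^2l^2/8}$ when $X$ lies in an interval of length $l$. Hence, for $\gamma>0$,

$$
\mathbb Ee^{\gamma D^P}\le\exp\big(J\gamma\Delta_s+J\gamma^2r^2s^2/8\big).
$$

Summing over the paths, applying Jensen's inequality and optimizing $\gamma$, we get

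$$
\Delta\le J\Delta_s+rs\sqrt{J\log K/2}\le J\Delta_s+rn\nu^{-1/4}.
$$

Proposition 2, together with $Js\le n+s$ and $s\le n/\sqrt\nu$, gives the claim.

*Lower bound.* Let $n_1=\max\{n_0,\lceil2\nu\rceil\}$. Proposition 3 provides an $(m,\ell,1/n_1)$-sweep with $\nu\le m\le n_1$ and $\ell=cn_1/\log n_1$. Enlarging $n_0$, we may assume $\ell\ge4$.

If $n<m$, then $\log(2+n)\le C\log(2+\nu)$, and a serial chain suffices by Proposition 3.

Otherwise, form $J=\lfloor n/m\rfloor$ levels of serial blocks of $m$ facilities, with binary branching between consecutive levels. Complete the paths to length $n$ without further branching. There are $2^{J-1}\le K$ sources.

Run the sweep in every block. The root block has offset $0$, and the two blocks supplying a block with offset $o$ have offsets $o+\ell$ and $o-m$. The walk chooses the first when $Z\ge o+\ell$, and the second otherwise.

Since $Z$ falls by at most $m$ within a block, it is at least the chosen offset whenever a choice is made. Define a final offset after the last block by the same rule. In each block, the offset increases in expectation by at least

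$$
\ell(1-1/n_1)-m/n_1\ge\ell/4 .
$$

Therefore, $\Delta\ge\mathbb EZ_{Jm}\ge J\ell/4\ge cn/(8\log n_1)$, which proves the claim. ∎

Thus, $R=o(n)$ for all these trees whenever $\log K=o(n)$. For $r\le1$, this condition cannot be weakened, because exponentially many sources allow $R$ to be linear in $n$.

## V. Conclusions

For delayed chains with a common stock-dependent release rate and sufficiently long constant shocks, we determined to leading order the least inventory that withstands arbitrarily timed outages at all facilities. The cost of outages changes from order $n/\log n$ to order $n$ when the recovery time exceeds the mean dwell time. The leading-order formula persists in assembly trees of uniform depth with subexponentially many sources and a reserve of finished goods.

We have not determined the order of the remainder $R$ for chains with $\beta T_{\rm r}>1$, nor its sharp constant for $\beta T_{\rm r}\le1$. Finite storage and unequal release rates also remain open.
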